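\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{enumitem}
\usepackage[british]{babel}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rk}{\operatorname{rk}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{examples}[theorem]{Examples}

\begin{document}
\title{A Sharp Uncertainty Principle for Two-Window STFT Phase Retrieval on the Real Line}
\author{Claude}
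\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neither a time-limited nor a band-limited window allows STFT phase retrieval on $L^2(\R)$, and it has been open whether the two can succeed together. We show that every $f\in L^2(\R)$ is determined, up to global phase, by its ambiguity function on the plus-shaped set $([-a,a]\times\R)\cup(\R\times[-b,b])$ if and only if $ab\geq\frac12$. In particular, a box window of length $a$ and its Fourier transform do phase retrieval exactly when $a\geq 1/\sqrt2$.
The reason is a new uncertainty principle: a nonzero sum of $r$ short-time Fourier transforms cannot vanish on two transversal strips whose intersection has area at least $r$. This is sharp for every $r$. For $r=1$, it implies that all nonzero $f,g\in L^2(\R)$ satisfy $\dist(\supp f,\supp g)\cdot\dist(\supp\hat f,\supp\hat g)<\frac14$.
\end{abstract}

\section{Introduction}

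The phase retrieval problem for the short-time Fourier transform (STFT) is the standard mathematical model of ptychography. It asks whether a signal $f\in L^2(\R)$ is determined, up to a global phase factor, by the modulus of
\[
V_gf(x,\omega)=\int_\R f(t)\overline{g(t-x)}e^{-2\pi i\omega t}\,dt\qquad(x,\omega\in\R)
\]
for one or several known windows $g\in L^2(\R)$.

Measuring $|V_gf|$ reveals the ambiguity function $V_ff$ on the support of $V_gg$, and nothing else. The basic question is therefore which parts of $V_ff$ determine $f$ (cf.\ \cite{phasebook,PRinj}). For arbitrary signals in $L^2(\R)$, few answers are known. De Dios Pont, Jaming, Liehr and Taylor \cite{DJLT} have shown that a window does phase retrieval if the complement of $\supp(V_gg)$ has finite measure, and that small holes of prescribed shape do occur. Their uniqueness result is closely related to Benedicks' theorem for finite-rank operators \cite{NR,Vem}. An open double cone determines $f$ by the work of Pineau, Ramos and Taylor \cite{PRT}, whereas finitely many lines through the origin never do, as shown by Fang and Hou \cite{FH}. A time-limited window only provides a vertical strip. It cannot see the relative phase across a long gap in $\supp(f)$, so results for such windows have to exclude signals with long gaps \cite{PRinj,CLSZ}.

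One remedy is to add rotated copies of the window, as in \cite{AY}. Bartusel \cite{Bar} proposed the pair $(g,\hat g)$, which provides a plus-shaped set. Using the uncertainty principle, he proved that a sufficiently wide plus determines every signal in $\C^d$, because every signal is then determined by one of the two strips alone. He also showed that this mechanism fails on the real line, where $f$ and $\hat f$ can both have arbitrarily long gaps \cite{AB}. He left open whether the \emph{combined} measurements can suffice, that is, whether any plus-shaped set determines all signals in $L^2(\R)$ \cite[end of Section 2, and Section 4]{Bar}.

Our aim is to answer this question for every plus. The uncertainty principle that is needed says that two functions cannot be far from \emph{each other} both in time and in frequency. It concerns exact vanishing and has no approximate version in $L^2$, as two Gaussians far apart in both variables show.

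\subsection{Structure of the paper}

In Section \ref{sec:up}, we consider sums of $r$ short-time Fourier transforms. Our main result is a unique continuation theorem: a vertical strip of zeros of width $\alpha$ spreads along any adjacent horizontal band of zeros of height $r/\alpha$ (Theorem \ref{thm:uc}). It implies the uncertainty principles stated in the abstract (Corollaries \ref{cor:plus} and \ref{cor:dist}), whose constants are optimal (Examples \ref{ex:comb}).

In Section \ref{sec:tw}, we deduce that
\[
\Omega_{a,b}\coloneqq([-a,a]\times\R)\cup(\R\times[-b,b])
\]
determines every signal if and only if $ab\geq\frac12$ (Theorem \ref{thm:sampl}). This gives exact thresholds for a time-limited window combined with a band-limited, a rotated or a defocused one (Corollary \ref{cor:tw}), as well as a result in several variables (Corollary \ref{cor:tensor}).

Section \ref{sec:ow} treats single windows. We exhibit a window that does phase retrieval although its ambiguity function vanishes on an open set of positive density (Example \ref{ex:holes}). We also show that the support of an ambiguity function is never exactly a plus (Theorem \ref{thm:noplus}), which settles another point raised in \cite{Bar}.

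\subsection{Notation}

We write $\hat f(\omega)=\mathcal Ff(\omega)=\int f(t)e^{-2\pi i\omega t}\,dt$ and denote the unit circle by $\T$. Supports are closed essential supports, $|A|$ is the Lebesgue measure of $A$, and $\one_A$ is its indicator function. For sequences, $\|\cdot\|$ is the $\ell^2$-norm.

The \emph{rank} of a kernel $K(u,t)$ is the least number of terms in a representation $K(u,t)=\sum_j a_j(u)b_j(t)$. For kernels in $L^2$, equality is understood almost everywhere. For kernels defined pointwise, the rank is at most $r$ if and only if all minors of order $r+1$ vanish.

Classical facts about entire functions of exponential type, such as the theorems of Paley--Wiener and Phragm\'en--Lindel\"of, can be found in \cite{Lev}.

\section{An uncertainty principle for plus-shaped zero sets}\label{sec:up}

Throughout this section, we fix an integer $r\geq1$ and put $\kappa\coloneqq\frac1{20r}$. Phase retrieval will correspond to $r=2$.

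\begin{definition}
We denote by $\V_r$ the set of all functions $F=\sum_{j=1}^rV_{g_j}f_j$ with $f_j,g_j\in L^2(\R)$. The kernel of $F$ is $K(u,t)=\sum_{j=1}^rf_j(u)\overline{g_j(t)}$, and its diagonals are $k_x(t)=K(t+x,t)$ for $x\in\R$.
\end{definition}

\begin{lemma}\label{lm:basic}
Let $F\in\V_r$ and $f,g\in L^2(\R)$.
\begin{enumerate}[label=\alph*)]
\item\label{diag} The map $x\mapsto k_x$ is bounded and continuous from $\R$ to $L^1(\R)$, and $F(x,\omega)=e^{-2\pi ix\omega}\,\widehat{k_x}(\omega)$.
\item\label{cov} For every $S\in\mathrm{SL}_2(\R)$, there are a unitary operator $U$ and a unimodular function $c$, both independent of $f$ and $g$, with $V_{Ug}Uf(Sz)=c(z)V_gf(z)$. For $S(x,\omega)=(\omega,-x)$, one can take $U=\mathcal F$. The family of zero sets of functions in $\V_r$ is invariant under $\mathrm{SL}_2(\R)$ and under translations.
\item\label{amb} $\mathcal F\left(|V_gf|^2\right)(\omega,-x)=V_ff(x,\omega)\overline{V_gg(x,\omega)}$.
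\end{enumerate}
\end{lemma}

\begin{proof}
Part \ref{diag} follows from the Cauchy--Schwarz inequality and a substitution. Part \ref{cov} is the covariance of the STFT under metaplectic operators and under time-frequency shifts of the signal \cite[Chapters 3 and 9]{Gro}. For \ref{amb}, see \cite{PRinj} or \cite[Lemma 2.2]{DJLT}.
\end{proof}

The idea of the proof is easiest to see in finite dimensions, where similar arguments are familiar from rank-metric codes and low-rank recovery \cite{FS,Roth}. Suppose that a $d\times d$ matrix has $2m+1$ consecutive vanishing cyclic diagonals, followed by a nonzero diagonal whose Fourier transform has $2m+1$ consecutive zeros. By Vandermonde's determinant, that diagonal has at least $2m+2$ nonzero entries. Some $2m+2$ consecutive positions contain at least $(2m+2)^2/d$ of them, and these entries form the diagonal of a triangular submatrix. The rank is thus at least $(2m+2)^2/d$. Applied to $ff^*-hh^*$, this shows that the condition $m>\frac{d-1}3$ in \cite[Corollary 3.1]{Bar} can be replaced by $m>\sqrt{d/2}-1$.

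On the real line, there is no first nonzero diagonal. Moreover, a function supported on a sparse union of short intervals can have a large spectral gap, since it may oscillate within each interval. We will replace the first diagonal by the Laplace transform $\int_0^\infty k_xe^{-sx}\,dx$ for suitable $s$ with large real part. The finite rank will then be used twice: to count the short intervals, and to limit the oscillation within them. We begin with the counting.

\begin{lemma}\label{lm:blocks}
Let $K\in L^2(\R^2)$ have rank at most $r$ and vanish a.e.\ on $\{-1<u-t<0\}$, and let $M\geq4$. Then there are $\ell>0$ and at most countably many disjoint intervals $Q_n=[c_n,c_n+\kappa\rho_n]$ with the following properties.
\begin{enumerate}[label=\alph*)]
\item\label{sep} We have $\ell\leq\rho_n\leq\frac1M$ and $|c_n-c_{n'}|\geq M\rho_n$ for $n'\neq n$. Every interval of length $1$ contains at most $4r$ of the $c_n$.
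\item\label{cover} $K$ vanishes a.e.\ on $\{0<u-t<\ell\}\setminus\bigcup_nQ_n^2$.
\item\label{points} The rank $r_n$ of $K$ on $Q_n^2$ is positive. One can choose points $p_{n,1},\dots,p_{n,r_n}\in Q_n$ such that the nondecreasing enumeration $(p_k)$ of all these points, with multiplicity, satisfies $p_{k+r}-p_k\geq1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\rk(A,B)$ for the rank of $K$ on $A\times B$. As for block triangular matrices, we have
\begin{equation}\label{eq:tri}
\sum_i\rk(A_i,B_i)\leq r
\end{equation}
whenever the $A_i$ are disjoint, the $B_i$ are disjoint, and $K$ vanishes a.e.\ on $A_i\times B_j$ for $i<j$.

Put $\Lambda=(2r+1)M/\kappa$, $\ell_j=\Lambda^{j-2r}/(4r)$ for $0\leq j\leq2r$, and $\ell=\ell_0$. Call $c\in\ell\Z$ \emph{active} if $K$ is not a.e.\ zero on $(c,c+2\ell)^2$. An interval of length $\frac12$ contains at most $2r$ active points. Otherwise, taking every second one would give $r+1$ disjoint intervals $(c,c+2\ell)$ inside an interval of length $1$, contradicting \eqref{eq:tri}.

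Cut the sequence of active points at all gaps longer than $\ell_{2r}=\frac1{4r}$. Each piece has at most $2r$ points, since $2r+1$ consecutive points of a piece would lie in an interval of length $\frac12$. For each piece, we can therefore choose $j\in\{0,\dots,2r-1\}$ such that none of its gaps has length in $(\ell_j,\ell_{j+1}]$. We cut the piece into clusters at the gaps longer than $\ell_{j+1}$.

For such a cluster, let $c_n$ be its first point and put $\rho_n=\ell_{j+1}/M$. All other clusters have distance more than $M\rho_n$ from $c_n$, which gives \ref{sep} and the disjointness of the $Q_n$. The cluster has diameter at most $(2r-1)\ell_j$, and $\kappa\rho_n=(2r+1)\ell_j$. Hence $Q_n$ contains $(c,c+2\ell)$ for every point $c$ of the cluster, and $r_n\geq1$. Since the squares $(c,c+2\ell)^2$ with $c\in\ell\Z$ cover $\{0<u-t<\ell\}$, we also obtain \ref{cover}.

The function $d_n(t)=\rk(Q_n,Q_n\cap(t,\infty))$ decreases from $r_n$ to $0$ as $t$ crosses $Q_n$. Put $p_{n,i}=\sup\{t\mid d_n(t)\geq i\}$. Let $a<b\leq a+1$, where neither $a$ nor $b$ is one of these points, and put $A_n=Q_n\cap(a,\infty)$ and $B_n=Q_n\cap(a,b)$. The number of $i$ with $p_{n,i}\in(a,b)$ equals
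\[
d_n(a)-d_n(b)\leq\rk(Q_n,B_n)=\rk(A_n,B_n),
\]
because $K$ vanishes on $Q_n^2\cap\{u<t\}$. If $Q_n$ lies to the left of $Q_{n'}$, then $a<u<t<b$ on $A_n\times B_{n'}$, so $K$ vanishes there. By \eqref{eq:tri}, the interval $(a,b)$ contains at most $r$ of the points. This proves \ref{points}.
\end{proof}

The next lemma takes the place of Vandermonde's determinant. It is of a classical type. We include a proof because the critical case of our theorem requires both boundedness and the exact exponential type.

\begin{lemma}\label{lm:E}
Let $P\subseteq\R$ be a set whose points have mutual distances at least $1$. Then there is an entire function $E\not\equiv0$ that vanishes on $P$ and satisfies $|E(z)|\leq e^{\pi|\Im z|}$ on $\C$.
\end{lemma}

\begin{proof}
Let $\Gamma=\R\setminus\bigcup_{p\in P}[p,p+1)$ and $\mu(t)=\int_0^t\one_\Gamma$. Up to an additive constant, the counting function of $P$ is
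\begin{equation}\label{eq:count}
t-\mu(t)-\tfrac12\one_\Gamma(t)+v(t),\qquad v(t)=\sum_{p\in P}\left(p+\tfrac12-t\right)\one_{[p,p+1)}(t).
\end{equation}
If $|\Gamma|=\infty$, we add infinitely many points to $P$, allowing repetitions: for each integer in the range of $\mu$, one point at which $\mu$ takes this value. If $|\Gamma|<\infty$, we add nothing. In both cases, the resulting counting function is $t+\theta(t)$ with $\theta$ bounded, and the points can be enumerated as $\lambda_k=k+O(1)$, $k\in\Z$. Therefore
\[
E(z)=\lim_{N\to\infty}\prod_{|k|\leq N}\frac{z-\lambda_k}{i-\lambda_k}
\]
converges locally uniformly. For $z=x+iy$ with $y\neq0$, integration by parts gives
\[
\log|E(z)|=\pi(|y|-1)+\int_\R\theta(t)L_z(t)\,dt,\qquad L_z(t)=\frac{x-t}{(x-t)^2+y^2}+\frac t{t^2+1}.
\]
We have $\|L_z\|_1=O(\log(2+|z|))$ for $|y|\geq1$, and $|E(x+iy)|$ increases with $|y|$. Thus $|E(z)|\leq(2+|z|)^Ce^{\pi|y|}$ on $\C$ for some $C$. By the Phragm\'en--Lindel\"of theorem and normalization, it is enough to achieve boundedness on $\R$.

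If $|\Gamma|=\infty$, we divide $E$ by a polynomial of degree at least $C$ whose zeros are among the added points. Now let $\gamma=|\Gamma|<\infty$. The functions $L_{x+i}$ are bounded and of bounded variation, uniformly in $x$, and
\[
\int_\R L_{x+i}=0,\qquad\int_0^\infty L_{x+i}=\log|x+i|.
\]
Since $v$ has a bounded primitive and $\one_\Gamma\in L^1$, \eqref{eq:count} yields $\log|E(x+i)|=-\int\mu L_{x+i}+O(1)$. If $\gamma=0$, then $\mu=0$. If $\gamma>0$, then $\mu$ differs from $\gamma\one_{(0,\infty)}$ by a constant and a bounded function that tends to zero at $\pm\infty$. The integral is then $(\gamma+o(1))\log|x+i|$ as $|x|\to\infty$. In both cases, $E$ is bounded on $\R+i$ and hence on $\R$.
\end{proof}

The following lemma is the core of the argument. In its application, $m_{n,j}$ will be the $j$-th moment on $Q_n$ of the Laplace transform of the diagonals. The lemma finds parameters $s$ for which, in the quadratic mean over $n$, the first $r_n$ moments dominate all others. Its proof uses a strictly concave penalty in the difference of two variables, an idea that we borrow from the method of Ishii and Lions for viscosity solutions \cite{IL}.

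\begin{lemma}\label{lm:mom}
Let $B=(B_n)$ be an at most countable family of entire functions on $\C^2$, and let $r_n\in\{1,\dots,r\}$ and $\rho_n\geq\ell>0$. Assume the following.
\begin{enumerate}[label=(\roman*)]
\item\label{bd} $\|B(s,\zeta)\|\leq e^{\kappa|\zeta|}$ whenever $\Re s\geq0$.
\item\label{rank} For all $n,s,\zeta$, the kernel $(\xi,\eta)\mapsto B_n(s+\xi/\rho_n,\,\zeta+\eta-\xi)$ has rank at most $r_n$.
\item\label{large} For every $\varepsilon>0$, there are pairs $(s,\zeta)$ with $|\zeta|\leq1$ and arbitrarily large $\Re s$ such that $\|B(s,\zeta)\|\geq e^{-\varepsilon\Re s}$.
\end{enumerate}
Then there is a sequence of points $s$ with $\Re s\to\infty$ along which the numbers $m_{n,j}=\partial_\zeta^jB_n(s,0)$, $j\geq0$, satisfy
\begin{equation}\label{eq:mom}
\sum_n\sum_{j\geq r_n}|m_{n,j}|^2\leq\sum_n\sum_{j<r_n}|m_{n,j}|^2
\quad\text{and}\quad
\sum_n\sum_{j<r_n}|m_{n,j}|^2\geq e^{-o(\Re s)}.
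\end{equation}
\end{lemma}

\begin{proof}
By \ref{bd}, $B$ is a holomorphic $\ell^2$-valued function on $\{\Re s>0\}\times\C$. For every $k\in\N$, choose $(s_*,\zeta_*)$ by \ref{large} such that
\[
|\zeta_*|\leq1,\qquad S\coloneqq\Re s_*\geq2k,\qquad\|B(s_*,\zeta_*)\|\geq e^{-L},\quad\text{where }L\coloneqq S/k.
\]
We suppress the dependence on $k$. All limits refer to $k\to\infty$, and the positive constants $c,c',C$ do not depend on $k$.

\medskip\noindent\emph{Step 1: Choice of $s$.}
Put $R=S/\sqrt{32L}$, so that $R\leq S/8$ and $R/\sqrt S\to\infty$. Define
\[
\psi(y)=2\kappa y+\sqrt y+\kappa L\log(1+y/L)\qquad(y\geq0).
\]
Then $\psi(1)\leq2\leq L$ and $\psi(y)\leq4\kappa y+C$. On $\{|s-s_*|\leq S/2\}\times\C$, consider
\[
\log\|B(s,\zeta)\|-\psi(|\zeta|)-|s-s_*|^2/R^2.
\]
This function is at most $-\kappa|\zeta|-|s-s_*|^2/R^2$, and it is at least $-2L$ at $(s_*,\zeta_*)$. It therefore attains its maximum at a point $(s_0,\zeta_0)$ with
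\[
y_0\coloneqq|\zeta_0|\leq\frac{2L}\kappa,\qquad|s_0-s_*|\leq\frac S4,\qquad N\coloneqq\|B(s_0,\zeta_0)\|e^{-\psi(y_0)}\geq e^{-2L}.
\]
Let $\lambda=2\overline{(s_0-s_*)}/R^2$ and $G(w,\zeta)=N^{-1}e^{-\lambda w}B(s_0+w,\zeta)$. The family $G$ still satisfies \ref{rank}, and maximality gives
\begin{equation}\label{eq:G}
\|G(w,\zeta)\|\leq e^{\psi(|\zeta|)+|w|^2/R^2}\quad(|w|\leq R),\qquad\|G(0,\zeta_0)\|=e^{\psi(y_0)}.
\end{equation}
Cauchy's estimates in $w$ and Minkowski's inequality imply
\begin{equation}\label{eq:flat}
\left\|\big(G_n(w_n,\zeta)-G_n(0,\zeta)\big)_n\right\|\leq\frac{2eW}R\,e^{\psi(|\zeta|)}
\end{equation}
for any numbers $w_n$ with $|w_n|\leq W\leq R/2$.

\medskip\noindent\emph{Step 2: $y_0$ stays bounded.}
Suppose that $y_0\to\infty$ along a subsequence, and put $h=\min\{y_0/(2r),\sqrt S\}$. For $y_0/2\leq y\leq3y_0/2$, we have
\[
-\psi''(y)=\frac1{4y^{3/2}}+\frac{\kappa L}{(L+y)^2}\geq c\left(y_0^{-3/2}+L^{-1}\right).
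\]
Moreover, $h^2(y_0^{-3/2}+L^{-1})\geq\min\{\sqrt{y_0}/(4r^2),k\}\to\infty$. By Taylor's formula,
\begin{equation}\label{eq:conc}
\psi(y_0+jh)-\psi(y_0)-jh\psi'(y_0)\to-\infty\qquad(j\in\Z,\ 0<|j|\leq r).
\end{equation}
Let $\xi_\mu=\mu h\zeta_0/y_0$, and consider the matrices $A_n$ with entries
\[
A_n(\mu,\nu)=e^{-\psi(y_0)-(\nu-\mu)h\psi'(y_0)}\,G_n(\xi_\mu/\rho_n,\,\zeta_0+\xi_\nu-\xi_\mu)\qquad(0\leq\mu,\nu\leq r).
\]
Every $A_n$ is singular by \ref{rank}. Put $a_n=e^{-\psi(y_0)}G_n(0,\zeta_0)$. In the Hilbert--Schmidt norm, singularity implies
\[
\sum_n\|A_n-a_n\mathrm{Id}\|_{\mathrm{HS}}^2\geq\sum_n|a_n|^2=1.
\]
On the other hand, $|\zeta_0+\xi_\nu-\xi_\mu|=y_0+(\nu-\mu)h$ and $|\xi_\mu/\rho_n|\leq r\sqrt S/\ell=o(R)$. Hence the diagonal entries contribute $o(1)$ to the left-hand side by \eqref{eq:flat}. The other entries contribute $o(1)$ by \eqref{eq:G}, \eqref{eq:flat} and \eqref{eq:conc}. This is a contradiction.

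\medskip\noindent\emph{Step 3: The low moments dominate.}
Write $G_n(w,\zeta)=\sum_{\mu,j\geq0}g_{n,\mu,j}\,w^\mu\zeta^j/j!$ and put
\[
X_n=\sum_{j<r_n}|g_{n,0,j}|^2,\quad Y_n=\sum_{j\geq r_n}|g_{n,0,j}|^2,\quad Z_n=\sum_{\mu,j}\frac{(R/2)^{2\mu}}{(6\kappa)^{2j}}|g_{n,\mu,j}|^2.
\]
By \eqref{eq:G}, $\|G(w,\zeta)\|\leq Ce^{4\kappa|\zeta|}$ for $|w|\leq R$. Cauchy's estimates and Stirling's formula give $\|(g_{n,\mu,j})_n\|\leq CR^{-\mu}(5\kappa)^j$, so $\sum_nZ_n\leq C$. Since $\|G(0,\zeta_0)\|\geq1$ and $\zeta_0$ is bounded, the Cauchy--Schwarz inequality gives $\sum_n(X_n+Y_n)\geq c$.

We claim that $\sum_nY_n\leq\sum_nX_n$ for large $k$. Suppose that this fails along a subsequence. Then $\sum_nY_n\geq c/2$, and $\sum_n(\frac12X_n+c'Z_n)<\sum_nY_n$ for a small constant $c'$. For each of these $k$, there is thus an index $n=n(k)$ with
\[
\tfrac12X_n+c'Z_n<Y_n.
\]
Passing to a further subsequence, we may assume that $r_n=r'$ is constant and that all Taylor coefficients of $G_n/\sqrt{Y_n}$ converge. Because $Z_n/Y_n$ is bounded and $R\to\infty$, the functions $G_n/\sqrt{Y_n}$ converge locally uniformly on $\C^2$ to a function $b(\zeta)=\sum_jb_j\zeta^j/j!$ that does not depend on $w$. By dominated convergence,
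\begin{equation}\label{eq:b}
|b_j|\leq C(6\kappa)^j,\qquad\sum_{j<r'}|b_j|^2\leq2,\qquad\sum_{j\geq r'}|b_j|^2=1.
\end{equation}

Vanishing of minors passes to the limit, so the kernel $b(\eta-\xi)$ has rank at most $r'$ by \ref{rank}. The translates of $b$ therefore span a space of dimension at most $r'$. This space is invariant under differentiation and consists of functions of exponential type at most $6\kappa$. All eigenvalues of differentiation on it thus have modulus at most $6\kappa$. By the Cayley--Hamilton theorem, there are coefficients $\alpha_\nu$ with
\[
b_{j+r'}=\sum_{\nu<r'}\alpha_\nu b_{j+\nu}\quad(j\geq0),\qquad\sum_{\nu<r'}|\alpha_\nu|\leq(1+6\kappa)^r-1\leq e^{3/10}-1<\tfrac12.
\]
Taking $\ell^2$-norms in $j$ and using \eqref{eq:b}, we obtain $1\leq\frac12\sqrt3$. This contradiction proves the claim.

For $s=s_0$, we have $m_{n,j}=Ng_{n,0,j}$. The claim is the first inequality in \eqref{eq:mom}. The second follows from $N^2\sum_nX_n\geq\frac c2e^{-4S/k}$ and $\Re s_0\geq\frac34S$.
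\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:uc}
Let $F\in\V_r$, $x_0\in\R$ and $\alpha,\delta>0$, and let $J$ be an interval with $\alpha|J|\geq r$. If $F$ vanishes on
\[
\big((x_0-\alpha,x_0)\times\R\big)\cup\big((x_0,x_0+\delta)\times J\big),
\]
then $F$ vanishes on $(x_0-\alpha,x_0+\delta)\times\R$.
\end{theorem}

\begin{proof}
Suppose not. We move $x_0$ to the right edge of the maximal vertical strip of zeros containing $(x_0-\alpha,x_0)\times\R$ and decrease $\delta$ accordingly. By Lemma \ref{lm:basic} \ref{cov}, we may then assume $x_0=0$, $\alpha=1$ and $J=[-\frac r2,\frac r2]$. By Lemma \ref{lm:basic} \ref{diag}, the kernel $K$ vanishes a.e.\ on $\{-1<u-t<0\}$, but not on $\{0<u-t<\varepsilon\}$ for any $\varepsilon>0$. Moreover,
\begin{equation}\label{eq:gap}
\widehat{k_x}=0\text{ on }J\qquad(0<x<\delta).
\end{equation}
We apply Lemma \ref{lm:blocks} with a number $M\geq\max\{4,1/\delta\}$. At the end of the proof, $M$ will also be required to exceed a constant depending only on $r$.

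\medskip\noindent\emph{Step 1: The moments.}
The points $p_k$ split into $r$ sets with gaps at least $1$, according to the residue of $k$ modulo $r$. Let $E$ be the product of the corresponding functions from Lemma \ref{lm:E}. It vanishes at all $p_k$, with multiplicity, and $|E(z)|\leq e^{\pi r|\Im z|}$. Put
\[
z_n(t)=\frac{t-c_n}{\rho_n},\qquad P_n(z)=\prod_{\nu=1}^{r_n}\big(z-z_n(p_{n,\nu})\big),\qquad E_n(t)=\frac{E(t)}{\rho_nP_n(z_n(t))}.
\]
The roots of $P_n$ lie in $[0,\kappa]$, so $|z^j/P_n(z)|\leq2^r/|z|$ for $|z|\geq1$ and $0\leq j<r_n$. Using the maximum principle on $\{|z_n|\leq1\}$ and $\rho_n\geq\ell$, we see that the entire functions $z_n^jE_n$ with $0\leq j<r_n$ are bounded on $\R$, uniformly in $n$. They also belong to $L^2(\R)$, and their Fourier transforms are supported in $J$ by the Paley--Wiener theorem.

Let $K_n(u,t)=K(u,t)E_n(t)\one_{Q_n^2}(u,t)$. This kernel has rank at most $r_n$ and vanishes for $u<t$. Since
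\begin{equation}\label{eq:L1}
\sum_n\iint_{Q_n^2}|K|\leq\int_0^1\|k_x\|_1\,dx<\infty,
\end{equation}
we can rescale $F$ so that $\sum_n\|K_n\|_1\leq1$. Define
\[
B_n(s,\zeta)=\iint K_n(u,t)\,e^{-s(u-t)}e^{\zeta z_n(t)}\,du\,dt.
\]
We check the assumptions of Lemma \ref{lm:mom}. Condition \ref{bd} holds since $0\leq z_n\leq\kappa$ on $Q_n$. Condition \ref{rank} follows from
\[
B_n(s+\xi/\rho_n,\zeta+\eta-\xi)=\iint K_n(u,t)\,e^{-su-\xi z_n(u)}\,e^{st+(\zeta+\eta)z_n(t)}\,du\,dt.
\]
For \ref{large}, let $\varepsilon>0$. By Lemma \ref{lm:blocks} \ref{cover} and since $E_n\neq0$ a.e., some $K_n$ is not a.e.\ zero on $\{0<u-t<\varepsilon\}$. Hence there is $\zeta$ with $|\zeta|\leq1$ such that $\varphi(x)=\int K_n(t+x,t)e^{\zeta z_n(t)}\,dt$ is not a.e.\ zero on $(0,\varepsilon)$. The Laplace transform of $\varphi$ is $B_n(\cdot,\zeta)$. If it were bounded by $e^{-\varepsilon\Re s}$ on a right half-plane, then $\varphi$ would vanish on $(0,\varepsilon)$ by the Paley--Wiener theorem. This proves \ref{large}.

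From now on, $s$ runs through the sequence from Lemma \ref{lm:mom}. Let
\[
\sigma_n=\Big(\sum_{j<r_n}|m_{n,j}|^2\Big)^{1/2},\qquad\beta_n(h)=\iint K_n(u,t)\,e^{-s(u-t)}h(z_n(t))\,du\,dt,
\]
where $h$ is holomorphic on the closed unit disc. Then $\beta_n(z^j)=m_{n,j}$, and $\sum_n\sigma_n\leq\sqrt r$. Expanding $h$ in its Taylor series gives
\begin{equation}\label{eq:beta}
|\beta_n(h)|\leq\Big(\sum_{j\geq0}|m_{n,j}|^2\Big)^{1/2}\sup_{|z|\leq1}|h(z)|.
\end{equation}

\medskip\noindent\emph{Step 2: A band-limited test function.}
Put
\[
q_n(z)=\sum_{j<r_n}\overline{m_{n,j}}\,z^j,\qquad R_n(t)=\frac{q_n(z_n(t))}{\rho_nP_n(z_n(t))},\qquad\Phi=\sum_nER_n.
\]
By Step 1, the series converges uniformly on $\R$, its sum is bounded independently of $s$, and each term is an $L^2$-function with spectrum in $J=-J$. Thus \eqref{eq:gap} gives $\int k_x\Phi=0$ for $0<x<\ell$. We multiply by $e^{-sx}$ and integrate over $(0,\ell)$. By Lemma \ref{lm:blocks} \ref{cover} and \eqref{eq:L1},
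\[
\sum_n\iint_{Q_n^2}K(u,t)\,e^{-s(u-t)}\Phi(t)\,du\,dt=O\big(e^{-\ell\Re s}\big),
\]
where the error comes from the region $u-t\geq\ell$. On $Q_n$, we have
\[
\Phi=E_n\cdot\big((q_n+P_nH_n)\circ z_n\big),\qquad\text{where }H_n(z)=\rho_n\sum_{n'\neq n}R_{n'}(c_n+\rho_nz).
\]
Since $\beta_n(q_n)=\sigma_n^2$, it follows that
\begin{equation}\label{eq:main}
\|\sigma\|^2=-\sum_n\beta_n(P_nH_n)+O\big(e^{-\ell\Re s}\big).
\end{equation}

\medskip\noindent\emph{Step 3: The interaction of different blocks.}
We claim that
\begin{equation}\label{eq:H}
\Big(\sum_n\sup_{|z|\leq1}|H_n(z)|^2\Big)^{1/2}\leq\frac{C_r}M\|\sigma\|.
\end{equation}
Here $C_r$, like the implicit constants in the next two displays, depends only on $r$. Let $n'\neq n$, $\Delta=c_n-c_{n'}$ and $t=c_n+\rho_nz$ with $|z|\leq1$. By Lemma \ref{lm:blocks} \ref{sep}, $|\Delta|\geq M\max\{\rho_n,\rho_{n'}\}$, so $|t-c_{n'}|\geq\frac34|\Delta|\geq3\rho_{n'}$. Let $a_{n'}$ be the coefficient of $z^{r_{n'}-1}$ in $q_{n'}$. Then $|a_{n'}|\leq\sigma_{n'}$, and expanding $q_{n'}/P_{n'}$ at infinity gives
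\[
R_{n'}(t)=\frac{a_{n'}}\Delta+O\Big(\frac{(\rho_n+\rho_{n'})\sigma_{n'}}{\Delta^2}\Big).
\]
Put $\tau(0)=0$ and $\tau(j)=1/j$ for $j\in\Z\setminus\{0\}$. Then
\[
\rho_nR_{n'}(t)=\rho_na_{n'}\,\tau\big(\lfloor c_n\rfloor-\lfloor c_{n'}\rfloor\big)+O\Big(\frac{\sigma_{n'}}{M(1+\Delta^2)}\Big).
\]
Indeed, for $|\Delta|\leq2$, both the left-hand side and the first term on the right are $O(\sigma_{n'}/M)$. For $|\Delta|>2$, we use $\rho_n\leq1/M$ and $1/\Delta=\tau(\lfloor c_n\rfloor-\lfloor c_{n'}\rfloor)+O(\Delta^{-2})$.

Each integer occurs at most $4r$ times among the $\lfloor c_n\rfloor$. Convolution with $\tau$ is bounded on $\ell^2(\Z)$ by Hilbert's inequality, and the matrix with entries $(1+(c_n-c_{n'})^2)^{-1}$ has norm $O(r)$ by Schur's test. Summing over $n'$ and using $\rho_n\leq1/M$ once more proves \eqref{eq:H}.

\medskip
Finally, $|P_n|\leq2^r$ on the unit disc. By \eqref{eq:beta}, \eqref{eq:H} and the first inequality in \eqref{eq:mom},
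\[
\sum_n|\beta_n(P_nH_n)|\leq\frac{2^r\sqrt2\,C_r}M\|\sigma\|^2\leq\tfrac12\|\sigma\|^2,
\]
provided that $M\geq2^{r+2}C_r$. Now \eqref{eq:main} gives $\|\sigma\|^2=O(e^{-\ell\Re s})$, which contradicts the second inequality in \eqref{eq:mom}.
\end{proof}

\begin{corollary}\label{cor:plus}
If $F\in\V_r$ vanishes on two transversal strips whose intersection has area at least $r$, then $F\equiv0$.
\end{corollary}

\begin{proof}
By Lemma \ref{lm:basic} \ref{cov}, we may assume that the strips are $I\times\R$ and $\R\times J$ with $|I||J|\geq r$. Theorem \ref{thm:uc} shows that $F$ vanishes to the right of $I\times\R$. The symmetry $z\mapsto-z$ gives the same on the left.
\end{proof}

\begin{corollary}\label{cor:dist}
All nonzero $f,g\in L^2(\R)$ satisfy
\[
\dist(\supp f,\supp g)\cdot\dist(\supp\hat f,\supp\hat g)<\tfrac14.
\]
\end{corollary}

\begin{proof}
Let $a$ and $b$ be the two distances. The function $V_gf\in\V_1$ is nonzero and vanishes both for $|x|<a$ and for $|\omega|<b$. Hence $4ab<1$ by Corollary \ref{cor:plus}.
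\end{proof}

The constants are approached by smoothed Dirac combs. Such functions are a well-known source of counterexamples \cite{AJ,Jan}, and ambiguity functions vanishing on some plus also arise from \cite{MZ}, cf.\ \cite{DJLT}. We record the versions that we need.

\begin{examples}\label{ex:comb}
Let $0<\varepsilon<\frac18$. Let $\chi$ and $\hat w$ be nonzero, nonnegative smooth functions supported in $[-\varepsilon,\varepsilon]$. For a periodic sequence $c=(c_n)_{n\in\Z}$, define the Schwartz function $\varphi_c(t)=\sum_nc_nw(n)\chi(t-n)$. Put $D=[-2\varepsilon,2\varepsilon]^2$.
\begin{enumerate}[label=\alph*)]
\item\label{combr} Let $c$ run through the indicator sequences of the residue classes modulo $r$. Then $\sum_cV_{\varphi_c}\varphi_c\in\V_r$ is nonzero and supported in $(r\Z\times\Z)+D$.
\item\label{combdist} For $c\equiv1$, both $\varphi_c$ and $\hat\varphi_c$ are supported in $\Z+[-\varepsilon,\varepsilon]$.
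\item\label{combPR} Let $c_n=1$ for even $n$ and $c_n=i$ for odd $n$, and put $f=\varphi_c$ and $h=\varphi_{\bar c}$. Then $h\notin\T f$, and $V_ff-V_hh$ is supported in $\big((2\Z+1)\times(\Z+\frac12)\big)+D$.
\end{enumerate}
\end{examples}

\begin{proof}
We have
\[
\varphi_c(t+x)\overline{\varphi_c(t)}=\sum_k\sum_nc_{n+k}\overline{c_n}\,w(n+k)\overline{w(n)}\,\chi(t+x-k-n)\chi(t-n).
\]
The $k$-th term vanishes unless $|x-k|\leq2\varepsilon$. By Poisson summation, $\sum_nw(n+k)\overline{w(n)}e^{-2\pi in\omega}$ vanishes unless $\dist(\omega,\Z)\leq2\varepsilon$.

In \ref{combr}, the coefficients $c_{n+k}\overline{c_n}$ add up to $\one_{r\Z}(k)$, and the function is positive at the origin. Part \ref{combdist} is another application of Poisson summation. In \ref{combPR}, the difference of the coefficients is $0$ for even $k$ and $2i(-1)^n$ for odd $k$. Since $w(0)$ and $w(1)$ are nonzero, $f=h\not\equiv0$ on $[-\varepsilon,\varepsilon]$ and $f=-h\not\equiv0$ on $[1-\varepsilon,1+\varepsilon]$. Thus $h\notin\T f$.
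\end{proof}

The function in \ref{combr} vanishes on a vertical strip of width $r-4\varepsilon$ and a horizontal strip of width $1-4\varepsilon$, so Corollary \ref{cor:plus} is sharp for every $r$. The function in \ref{combdist} and its time-frequency shift by $(\frac12,\frac12)$ show that Corollary \ref{cor:dist} is sharp.

\section{Two-window STFT phase retrieval}\label{sec:tw}

We now apply the case $r=2$ to the difference of two ambiguity functions.

\begin{definition}\mbox{}
\begin{enumerate}[label=\alph*)]
\item A set $\Omega\subseteq\R^2$ is determining if, for all $f,h\in L^2(\R)$, the equality $V_ff=V_hh$ on $\Omega$ implies $h\in\T f$.
\item Windows $g_1,\dots,g_N$ do phase retrieval if, for all square-integrable $f$ and $h$, the equalities $|V_{g_j}f|=|V_{g_j}h|$ for $j=1,\dots,N$ together imply $h\in\T f$.
\end{enumerate}
\end{definition}

By Lemma \ref{lm:basic} \ref{amb} and continuity, the windows do phase retrieval if and only if $\bigcup_j\supp(V_{g_j}g_j)$ is determining.

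\begin{theorem}\label{thm:sampl}
Let $a,b>0$.
\begin{enumerate}[label=\alph*)]
\item\label{plus} The set $\Omega_{a,b}$ is determining if and only if $ab\geq\frac12$. More generally, the union of two transversal strips centred at the origin is determining if and only if their intersection has area at least $2$.
\item\label{horn} The set $\{|x|\leq a\}\cup\{|x\omega|\leq c\}$ is determining whenever $c>\frac12$. It is not determining if $c<\frac12$ and $a<1$.
\end{enumerate}
\end{theorem}

\begin{proof}
The function $F=V_ff-V_hh$ belongs to $\V_2$. If $F\equiv0$, then its kernel $f(u)\overline{f(t)}-h(u)\overline{h(t)}$ vanishes, so $h\in\T f$.

In \ref{plus}, sufficiency is therefore Corollary \ref{cor:plus}. By Lemma \ref{lm:basic} \ref{cov}, the answer depends only on the area of the intersection. The pair from Examples \ref{ex:comb} \ref{combPR} has $F=0$ for $|x|<1-2\varepsilon$ and for $|\omega|<\frac12-2\varepsilon$, which proves necessity. The same pair proves the negative statement in \ref{horn}.

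Now let $c>\frac12$ and suppose that $F\not\equiv0$ vanishes on the set in \ref{horn}. Let $x_0\geq a$ be maximal such that $F$ vanishes on $(-x_0,x_0)\times\R$. Then $F$ also vanishes on $(x_0,2cx_0)\times J$, where $J=[-\frac1{2x_0},\frac1{2x_0}]$. By Theorem \ref{thm:uc} with $\alpha=2x_0$, it vanishes on $(-x_0,2cx_0)\times\R$. Since $|F(-z)|=|F(z)|$, this contradicts the choice of $x_0$.
\end{proof}

We say that $g\in L^2(\R)$ \emph{fills an interval} if it is nonzero a.e.\ on this interval and zero a.e.\ outside it. We denote by $\mathcal F_\theta$ the fractional Fourier transform, which rotates the time-frequency plane by the angle $\theta$. Fresnel propagation is defined by $\widehat{U_\tau g}(\omega)=e^{-\pi i\tau\omega^2}\hat g(\omega)$. It corresponds to the shear $(x,\omega)\mapsto(x+\tau\omega,\omega)$ and models a defocused probe in ptychography.

\begin{corollary}\label{cor:tw}
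Let $g\in L^2(\R)$ fill an interval of length $a>0$.
\begin{enumerate}[label=\alph*)]
\item\label{band} If $\hat g_2$ fills an interval of length $b>0$, then $(g,g_2)$ does phase retrieval if and only if $ab\geq\frac12$. In particular, $(g,\hat g)$ does phase retrieval if and only if $a\geq1/\sqrt2$.
\item The pair $(g,\mathcal F_\theta g)$ does phase retrieval if and only if $0<|\sin\theta|\leq2a^2$.
\item The pair $(g,U_\tau g)$ does phase retrieval if and only if $0<|\tau|\leq2a^2$.
\end{enumerate}
\end{corollary}

\begin{proof}
For $|x|<a$, the function $g(\cdot+x)\bar g$ is nonzero and compactly supported, so its Fourier transform has isolated zeros. Hence $\supp(V_gg)=[-a,a]\times\R$. By Lemma \ref{lm:basic} \ref{cov}, the second window also contributes a centred strip. The intersections have areas $4ab$, $4a^2/|\sin\theta|$ and $4a^2/|\tau|$, respectively, and Theorem \ref{thm:sampl} \ref{plus} applies. If $\sin\theta=0$ or $\tau=0$, the two strips coincide, and a single strip is contained in a plus that is not determining.
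\end{proof}

For an arbitrary nonzero window $g$ with compact support, $\supp(V_gg)$ still contains a centred vertical strip. Thus $(g,U_\tau g)$ does phase retrieval for all sufficiently small $\tau\neq0$, however short the window and however long the gaps of the signal.

In several variables, the time-limited and the band-limited window have to be combined in every possible way.

\begin{corollary}\label{cor:tensor}
Let $g_1$ and $\hat g_2$ fill intervals of lengths $a$ and $b$ with $ab\geq\frac12$. Then the $2^n$ windows $g_{e_1}\otimes\dots\otimes g_{e_n}$ with $e\in\{1,2\}^n$ do phase retrieval on $L^2(\R^n)$, and no proper subfamily does.
\end{corollary}

\begin{proof}
If $f$ and $h$ have the same measurements, then
\[
|\langle f,\phi_1\otimes\dots\otimes\phi_n\rangle|=|\langle h,\phi_1\otimes\dots\otimes\phi_n\rangle|
\]
whenever each $\phi_j$ is a time-frequency shift of $g_1$ or $g_2$. Fix all factors except the $j$-th. The partial inner products of $f$ and $h$ with these factors agree up to a phase by Corollary \ref{cor:tw} \ref{band}, so the equality extends to all $\phi_j\in L^2(\R)$. Doing this for $j=1,\dots,n$ in turn shows that $f$ and $h$ have the same spectrogram for the Gaussian window. Its ambiguity function has no zeros, so $h\in\T f$.

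Now omit the window with index $e$. For each $j$, let $e_j'=3-e_j$ and choose nonzero $u_j,v_j\in L^2(\R)$ with $V_{g_{e_j'}}u_j\cdot V_{g_{e_j'}}v_j\equiv0$, by placing their supports or their spectra far apart. The functions $u=\bigotimes_ju_j$ and $v=\bigotimes_jv_j$ are orthogonal, and $V_gu\cdot V_gv\equiv0$ for each remaining window $g$. Hence $u+v$ and $u-v$ have the same measurements.
\end{proof}

\section{Single-window STFT phase retrieval}\label{sec:ow}

For a single window, Theorem \ref{thm:sampl} gives a criterion that places no condition on the ambiguity function in four entire quadrants.

\begin{corollary}\label{cor:ow}
If $g\in L^2(\R)$ satisfies $\Omega_{a,b}\subseteq\supp(V_gg)$ for some $a,b>0$ with $ab\geq\frac12$, then $g$ does phase retrieval.
\end{corollary}

The criterion covers windows that lie beyond the finite-measure condition of \cite{DJLT}. To see this, we transfer a finite window of Bartusel to the real line. By \cite[Examples 3.3 a)]{Bar}, there is a $7$-periodic sequence $\gamma$ for which
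\[
A(k,l)\coloneqq\frac17\sum_{n=0}^6\gamma_{n+k}\overline{\gamma_n}e^{-2\pi inl/7}
\]
vanishes exactly when both $k$ and $l$ are congruent to $3$ or $4$ modulo $7$.

\begin{example}\label{ex:holes}
Let $w_n=\int_0^{1/7}e^{2\pi in\xi}\,d\xi$ and $g=\sum_{n\in\Z}\gamma_nw_n\one_{[n,n+1)}\in L^2(\R)$. Then
\[
\R^2\setminus\supp(V_gg)=\big((3,4)+7\Z\big)\times\big((\tfrac37,\tfrac47)+\Z\big),
\]
and $g$ does phase retrieval.
\end{example}

\begin{proof}
Fix $k,l\in\Z$ and consider the cell of all points $x=k+y$, $\omega=\frac l7+\eta$ with $0<y<1$ and $0<\eta<\frac17$. On this cell,
\[
e^{2\pi ix\omega}V_gg(x,\omega)=C_k(\omega)\int_0^{1-y}e^{-2\pi i\omega t}\,dt+C_{k+1}(\omega)\int_{1-y}^1e^{-2\pi i\omega t}\,dt,
\]
where $C_j(\omega)=\sum_n\gamma_{n+j}\overline{\gamma_n}\,w_{n+j}\overline{w_n}\,e^{-2\pi in\omega}$. Parseval's identity gives
\[
C_j(\omega)=A(j,l)\int_\eta^{1/7}e^{2\pi ij\xi}\,d\xi+A(j,l+1)\int_0^\eta e^{2\pi ij\xi}\,d\xi.
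\]
Thus $V_gg$ is real-analytic on the cell. Either it vanishes there identically, or the closed cell lies in its support.

Differentiating in $y$ and using $\omega\notin\Z$, we see that the first case occurs exactly when $C_k$ and $C_{k+1}$ vanish for all $\eta$. For $j\notin7\Z$, differentiation in $\eta$ shows that $C_j$ vanishes for all $\eta$ exactly when $A(j,l)=A(j,l+1)=0$. This means $j\equiv3$ or $4$ and $l\equiv3$ modulo $7$. At least one of $k$ and $k+1$ is not in $7\Z$, and if it is congruent to $3$ or $4$, then the other is not in $7\Z$ either. Hence the first case occurs exactly for $k\equiv l\equiv3$.

In particular, $\Omega_{3,3/7}\subseteq\supp(V_gg)$, and Corollary \ref{cor:ow} applies.
\end{proof}

It is remarked in \cite[Section 4]{Bar} that a window whose ambiguity support equals a plus seems hard to construct. In fact, no such window exists.

\begin{theorem}\label{thm:noplus}
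Let $g\in L^2(\R)$ and $a,b>0$. If $\supp(V_gg)\subseteq\Omega_{a,b}$, then $\supp(V_gg)$ is contained in $[-a,a]\times\R$ or in $\R\times[-b,b]$.
\end{theorem}

\begin{proof}
Let $k_x(t)=g(t+x)\overline{g(t)}$. For $|x|>a$, this function is integrable with spectrum in $[-b,b]$, so it extends to an entire function bounded by a multiple of $e^{2\pi b|z|}$. Suppose that $k_x\neq0$ for some $|x|>a$, and fix this $x$. For all $y,v\in\R$, we have
\[
k_y(t)\,k_x(t-v)=k_{y+v}(t-v)\,k_{x-v}(t)\qquad\text{for a.e. }t.
\]
For fixed $y$ and large $v$, the three factors other than $k_y$ are entire. Hence $k_y$ extends to a meromorphic function. A pole would be a zero of $k_x(\cdot-v)$ for all large $v$, so $k_y$ is entire.

By the same identity, the Nevanlinna characteristic of $k_y$ satisfies $T(\rho)\leq6\pi b\rho+O(1)$. Since $\log|k_y(z)|\leq3T(2|z|)$, the function $k_y$ has exponential type at most $36\pi b$. It is integrable on $\R$, so its spectrum lies in $[-18b,18b]$. As $y$ was arbitrary, $V_gg$ vanishes for $|\omega|>18b$.

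By Lemma \ref{lm:basic} \ref{diag} and \ref{cov}, this means $\hat g(\cdot+\omega)\overline{\hat g}=0$ for $|\omega|>18b$. Thus $\hat g$ has compact support, and $V_gg(\cdot,\omega)$ is entire for every $\omega$. For $|\omega|>b$, it vanishes outside $[-a,a]$ and therefore everywhere.
\end{proof}

\section{Conclusion and outlook}

Combining a time-limited and a band-limited window does lead to phase retrieval on all of $L^2(\R)$, although some signals cannot be recovered from either measurement alone \cite[Theorem 2.10]{Bar}. The exact condition is that the two strips overlap in an area of at least $2$, and this number is the rank of a difference of two pure states. In the same way, Corollary \ref{cor:plus} shows that an overlap of area $2r$ distinguishes all mixed states of rank at most $r$ from each other.

Several questions remain. We do not know whether the vertical strip can be dropped from Theorem \ref{thm:sampl} \ref{horn}, that is, whether a hyperbolic cross $\{|x\omega|\leq c\}$ is determining on its own. In several variables, Corollary \ref{cor:tensor} only concerns tensor products, and it would be useful to know how many defocused copies of a compactly supported probe are needed. Finally, our proof argues by compactness and gives no reconstruction procedure. Uniform stability on $L^2(\R)$ is ruled out by signals with two distant components, but a quantitative form of Lemma \ref{lm:mom} might lead to estimates on compact classes of signals.

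\end{document}
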